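# The Complexity of Stationarity under a Reverse Quasiconvex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many convex subproblems must be solved to meet, with tolerance $\varepsilon$, a first-order optimality condition of Greenberg-Pierskalla type for a program with one reverse quasiconvex constraint. The objective is continuous and essentially quasiconvex with compact level sets, and the reverse constraint removes a subset of the unit ball. In each fixed dimension $n\ge3$, the deterministic complexity is $\Theta(\varepsilon^{-(n-2)/2})$. The randomized complexity is $\Theta(\varepsilon^{-(n-1)/4})$ for $n\ge5$, and it has the same exponent for $n=3,4$. The lower bounds hold for smooth objectives on the exterior of a ball, even if one call minimizes the objective over an arbitrary closed convex set.

We also separate quasiconvex from convex objectives on that feasible set. Suppose that the objective is minimized at the center and that its gradient norm near the sphere varies by a factor of at most $\kappa$. For a fixed small tolerance and $n$ at least a constant multiple of $\log\kappa$, quasiconvex objectives need $\Theta(\kappa)$ calls, while $O(\log\kappa)$ calls suffice for convex ones.

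*Key words and phrases.* Quasiconvex programming, Reverse quasiconvex constraint, Greenberg-Pierskalla subdifferential, Oracle complexity, Local search.

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $h$ be quasiconvex. A reverse quasiconvex constraint defines the feasible set

$$A=\{x\in C\mid h(x)\ge0\}=C\setminus U,\qquad U=\{x\in\mathbb R^n\mid h(x)<0\}.$$

For convex $h$, such sets have long been treated by linearization, see [11, 18]. If $U$ is open, its complement is the union of the halfspaces

$$H_v=\Big\{x\ \Big|\ \langle v,x\rangle\ge\sup_{y\in U}\langle v,y\rangle\Big\},\qquad \|v\|=1.$$

Thus the minimization of $f$ on $A$ splits into the subproblems

$$(\mathrm P_v)\qquad \text{minimize } f(x),\ \text{ subject to } x\in C\cap H_v,$$

whose feasible sets are convex. Suzuki [19] developed this reduction for quasiconvex $f$ and $h$. Under a constraint qualification, he derived the necessary optimality condition

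$$\partial^{GP}h(x)\subset\partial^{GP}f(x)+N_C(x),\tag{1.1}$$

where $\partial^{GP}$ is the Greenberg-Pierskalla subdifferential [10].

The reduction is useful to the extent that few subproblems have to be solved. One might expect few to suffice if the aim is only a first-order condition. On convex feasible sets, quasiconvex objectives can be minimized nearly as efficiently as convex ones [15]. We ask what a single reverse constraint costs.

We allow tolerance $\varepsilon$ in the position of $x$ and in the supporting halfspace of $U$ (Definition 2.3). At $\varepsilon=0$, the resulting condition says that the two sides of (1.1) intersect, which is (1.1) itself when $U$ is smooth. We count the minimizations of $f$ over convex sets. For continuous essentially quasiconvex $f$ with compact level sets, $U$ contained in the unit ball, and fixed $n$, the answer is as follows.

| Algorithm | Dimension | Number of subproblems |
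|---|---|---|
| deterministic | $n\ge3$ | $\Theta(\varepsilon^{-(n-2)/2})$ |
| randomized | $n\ge5$ | $\Theta(\varepsilon^{-(n-1)/4})$ |
| randomized | $n=3,4$ | $O(\varepsilon^{-(n-1)/4})$, and $\Omega(\varepsilon^{-(n-1)/4+\delta})$ for each $\delta>0$ |

The upper bounds need no smoothness, Lipschitz constant or constraint qualification. The lower bounds hold for $A=\{x\mid\|x\|\ge1\}$ and $f\in C^\infty$. In particular, randomization improves the exponent for every $n\ge4$.

On this feasible set we also obtain dimension-free bounds. Let $f$ be minimized at the origin, with $1\le\|\nabla f\|\le\kappa$ near the unit sphere. Then $O(\varepsilon^{-1}\log 2\kappa)$ subproblems suffice if $f$ is convex, and $O(\kappa/\varepsilon)$ if it is quasiconvex. The linear dependence on $\kappa$ is unavoidable in high dimension, already for a fixed $\varepsilon$.

We know of no earlier complexity bounds for (1.1). The closest work concerns general nonconvex objectives and local oracles. The study of small gradients in low dimension goes back to Vavasis [20]. Bubeck and Mikulincer [6] introduced the trapping method, and Hollender and Zampetakis [13] determined the deterministic order in dimension two. Exponential lower bounds for nonsmooth objectives appear in [7, 16]. In our setting the objective is quasiconvex, the oracle solves entire convex subproblems, and a small gradient does not count as success.

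Several of our tools have precedents. The deterministic algorithm combines trapping with smooth penalties as in [5], and the randomized algorithm is Aldous's sampling method [2]. Encoding a hidden path in a continuous function goes back to [12, 14]. For the resulting path problems we adapt the adversary of Llewellyn, Tovey and Trick [17], Aaronson's relational method [1], Zhang's clocked walks [21], and unpredictable paths [4, 6].

The main new step is the encoding itself. Any stationary point counts as a solution, so the objective must have no saddle point or local maximum along the hidden path. We achieve this with convex level sets for every path that is *weakly* monotone in one coordinate. Such paths may wander freely in the other coordinates, and this freedom gives the sharp exponents.

Section 2 fixes the model, and Section 3 proves the upper bounds. Section 4 constructs objectives from paths. Section 5 proves the lower bounds.

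## 2. Preliminaries

We write $B(z,r)$ for the closed Euclidean ball and $N_C(x)$ for the normal cone of $C$ at $x$. The Greenberg-Pierskalla subdifferential is

$$\partial^{GP}f(x)=\{v\mid \langle v,w-x\rangle<0\ \text{ whenever } f(w)<f(x)\}.$$

A quasiconvex function is essentially quasiconvex if its local minimizers are global. For continuous $f$, this is equivalent to semistrict quasiconvexity: if $f(w)<f(x)$, then $f<f(x)$ on the segment $(x,w]$, see [3, Theorem 3.37].

Throughout, we assume the following.

**(A)** The function $f:\mathbb R^n\to\mathbb R$ is continuous and essentially quasiconvex, with compact lower level sets. The set $C$ is closed and convex. The function $h$ is continuous and quasiconvex, and $\emptyset\ne U\subset B(0,1)$. A point of $A$ is given.

We recall two results. The first serves only to motivate our definition.

**Theorem 2.1.** [19, Theorem 4.1] *Let $x$ minimize $f$ on $A$, and let $f(x)>\min_Cf$. Suppose that for every $v$, the normal cone of $\{w\in C\mid\langle v,w-x\rangle\ge0\}$ at $x$ is $N_C(x)+\mathbb R_+\{-v\}$. Then (1.1) holds.*

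**Theorem 2.2.** [8] *Let $n$ be fixed and $0<\varepsilon\le1$. There is a set $V$ of $O(\varepsilon^{-(n-1)/2})$ unit vectors such that every point at distance greater than $\varepsilon$ from $U$ lies in $\operatorname{int}H_v$ for some $v\in V$.*

**Definition 2.3.** A point $x\in A$ is *$\varepsilon$-stationary* if it minimizes $f$ on $C$, or if there is a unit vector $v\in\partial^{GP}f(x)+N_C(x)$ such that

$$\operatorname{dist}(x,U)\le\varepsilon,\qquad \sup_{y\in U}\langle v,y-x\rangle\le\varepsilon.\tag{2.1}$$

For $\varepsilon=0$, (2.1) says that $x\in\partial U$ and $v\in\partial^{GP}h(x)$. Like (1.1), the definition is invariant under increasing transformations of $f$. If the second inequality in (2.1) is strict, it suffices that $v$ lie in the closure of $\partial^{GP}f(x)+N_C(x)$, because $U$ is bounded.

An algorithm knows $C$ and $U$. In one *call*, it specifies a nonempty closed convex set $D$ and receives a minimizer of $f$ on $D$ and its value. The minimum over an empty set is $+\infty$. In the lower bounds, the algorithm also receives all derivatives of $f$ at the minimizer, so singletons $D$ give the usual local oracles. We count calls in the worst case. A randomized algorithm must output an $\varepsilon$-stationary point with probability at least $2/3$.

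For $\kappa\ge1$, let $\mathcal F_n(\kappa)$ be the class of instances satisfying (A) in which $C=\mathbb R^n$, $h(x)=\|x\|^2-1$, and $f$ is a $C^1$ function minimized at $0$ with

$$1\le\|\nabla f(x)\|\le\kappa\qquad\text{for }\ \tfrac12\le\|x\|\le2.$$

Semistrict quasiconvexity gives, for every closed convex set $D$,

$$x\in C\cap\operatorname{int}D,\quad f(x)>\min_Cf\quad\Longrightarrow\quad\min_{C\cap D}f<f(x).\tag{2.2}$$

**Lemma 2.4.** *Let $D$ be a closed halfspace or a ball of positive radius. Let $x$ minimize $f$ on $C\cap D$, but not on $C$. Then $x\in\partial D$, and the inner unit normal $u$ of $D$ at $x$ satisfies:*

(i) *$\langle u,w-x\rangle\le0$ for all $w\in C$ with $f(w)<f(x)$,*

(ii) *$u\in\operatorname{cl}(\partial^{GP}f(x)+N_C(x))$.*

*Proof.* By (2.2), $x\in\partial D$. For $w$ as in (i), the segment $(x,w]$ misses $D$, which proves (i).

The open convex set $L=\{w\mid f(w)<f(x)\}$ meets $C$, and $x\in\partial L$. By (i) and the sum rule for normal cones,

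$$u\in N_{\operatorname{cl}L\cap C}(x)=N_{\operatorname{cl}L}(x)+N_C(x).$$

The cone $N_{\operatorname{cl}L}(x)$ is nontrivial, and its nonzero elements form $\partial^{GP}f(x)$. This proves (ii). □

## 3. Upper bounds

Each algorithm first finds a minimizer $x_0$ of $f$ on $C$. It stops whenever it meets a feasible point of value $f(x_0)$. We may therefore assume that $x_0\in U$ and that Lemma 2.4 applies to every subproblem over a ball or halfspace disjoint from $U$.

**Theorem 3.1.** *For fixed $n\ge3$, a deterministic algorithm finds an $\varepsilon$-stationary point of every instance satisfying (A) with $O(\varepsilon^{-(n-2)/2})$ calls.*

*Proof.* Constants may depend on $n$. Let $\delta$ be a small multiple of $\varepsilon$, and let $\Sigma$ be the boundary of $[-100n,100n]^n$. Put $r(z)=\operatorname{dist}(z,U)$. For $z\in\Sigma$ and $0\le a\le1$, define

$$F(z,a)=\min\{f(x)\mid x\in C\cap B(z,r(z)-a)\},\qquad g_x(z)=r(z)-\|z-x\|.$$

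The balls here are disjoint from $U$. By (2.2), for $x\in C$,

$$F(z,a)\ge t>f(x_0),\quad f(x)\le t\quad\Longrightarrow\quad g_x(z)\le a.\tag{3.1}$$

The segment from $x_0$ to the given feasible point meets $\partial U$ at a point of $C$. An outer normal ray from that point meets $\Sigma$ at some $z_0$, and $F(z_0,0)<\infty$.

*The algorithm.* Let $s_i=2^{-i}$, and let $m$ be the first index with $s_m\le\delta$. For $i\le m$, let $\eta_i$ be the largest power of two not exceeding $\delta^{1/2}s_i^{3/4}$. Then $\eta_i\le s_i$. Fix a smooth $\omega:\mathbb R^n\to[0,1]$ with $\omega(0)=0$ and $\omega=1$ outside the unit ball. Start with $W_0=\Sigma$ and $\varphi_0=0$.

In round $i=1,\dots,m$, divide $W_{i-1}$ into $(n-1)$-dimensional cells of the grid $s_i\mathbb Z^n$. Let $E_i$ be the union of their $(n-2)$-dimensional faces. Choose $z_i$ to minimize $F(z,\varphi_{i-1}(z))$ on $(E_i\cap\eta_i\mathbb Z^n)\cup\{z_{i-1}\}$, and call the minimum $t_i$. Put

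$$\varphi_i(z)=\varphi_{i-1}(z)+2n\eta_i^2\,\omega\big((z-z_i)/s_i\big).$$

Let $W_i$ be the union of those cells of $W_{i-1}$ that lie at distance at most $s_i$ from $z_i$. After round $m$, output the minimizer $x$ in the subproblem $F(z_m,\varphi_m(z_m))$.

Each $W_i$ consists of $O(1)$ cells. Hence the number of calls is

$$\sum_iO\big((s_i/\eta_i)^{n-2}\big)=O(\delta^{-(n-2)/2}).$$

Geometric sums also give $0\le\varphi_i=O(\delta)$, $\|\nabla\varphi_i\|=O(\delta)$ and $\|\nabla^2\varphi_i\|\le1$. Since $\varphi_i(z_i)=\varphi_{i-1}(z_i)$, the values $t_i$ are nonincreasing.

*The invariant.* Let $\partial W_i$ denote the boundary relative to $\Sigma$. We claim that

$$g_w<\varphi_i\ \text{ on }\partial W_i\qquad\text{for all } w\in C \text{ with } f(w)\le t_i.\tag{3.2}$$

Points of $\partial W_{i-1}$ inherit the inequality, and $\partial W_0$ is empty. Any other $z\in\partial W_i$ lies in both a retained and a discarded cell. Thus $z\in E_i$ and $\|z-z_i\|>s_i$.

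The point $z$ is a convex combination of points $z'\in E_i\cap\eta_i\mathbb Z^n$ within distance $\sqrt n\,\eta_i$. By (3.1), $g_w(z')\le\varphi_{i-1}(z')\le1$ at these points, and in particular $\|z-w\|\ge1$. Since $r$ is convex,

$$g_w(z')\ge g_w(z)+\langle\nabla g_w(z),z'-z\rangle-\tfrac12\|z'-z\|^2.$$

Combine this with $\|\nabla^2\varphi_{i-1}\|\le1$ and average over $z'$. We get $g_w(z)\le\varphi_{i-1}(z)+n\eta_i^2<\varphi_i(z)$, which proves (3.2).

*The output.* Write $z=z_m$ and $a=\varphi_m(z)$. Let $y$ be the projection of $z$ onto $\operatorname{cl}U$, and put

$$v=\frac{z-y}{r(z)},\qquad u=\frac{z-x}{r(z)-a}.$$

By Lemma 2.4, $u$ is a unit vector, $g_x(z)=a$, and $\langle u,x\rangle\ge\langle u,x_0\rangle\ge-1$. Hence $\langle u,z\rangle$ and $\langle v,z\rangle$ are both at least $\|z\|-3$. So $u$ and $v$ lie within $1/(4\sqrt n)$ of $z/\|z\|$.

By (3.2), $g_x-\varphi_m$ has a local maximum on $\Sigma$ at a point $z'$ with $\|z'-z\|=O(\delta)$. There $\nabla g_x(z')=v'-u'=:\xi$, where $u'$ and $v'$ are unit vectors within $O(\delta)$ of $u$ and $v$. Every outer facet normal $e$ of the cube at $z'$ therefore satisfies $\langle e,u'+v'\rangle\ge1/\sqrt n$.

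Choose $\lambda$ so that $\Delta=\xi-\lambda(u'+v')$ satisfies $\max_e\langle e,\Delta\rangle=0$. Then $\|\Delta\|=O(\|\xi\|)$, and short steps from $z'$ along $\Delta$ stay in $\Sigma$. Since $\xi\perp u'+v'$,

$$\|\xi\|^2=\langle\xi,\Delta\rangle\le\langle\nabla\varphi_m(z'),\Delta\rangle=O(\delta)\|\xi\|.$$

Thus $\|u-v\|=O(\delta)$ and $\|x-y\|=O(\delta)$. As $v$ is normal to $U$ at $y$, it follows that $\sup_{w\in U}\langle u,w-x\rangle=O(\delta)$. Lemma 2.4 (ii) completes the proof. □

**Theorem 3.2.** *For fixed $n$, a randomized algorithm finds an $\varepsilon$-stationary point of every instance satisfying (A) with $O(\varepsilon^{-(n-1)/4})$ calls.*

*Proof.* Take $V$ from Theorem 2.2 and $v_0$ such that $H_{v_0}$ contains the given feasible point. Solve $(\mathrm P_v)$ for $v_0$ and for $q=\lceil|V|^{1/2}\rceil$ independent uniform samples from $V$. Start from the best of these.

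Let $x$ solve the current subproblem. If $\operatorname{dist}(x,U)\le\varepsilon$, then $x$ is $\varepsilon$-stationary by Lemma 2.4. Otherwise $x\in\operatorname{int}H_{v'}$ for some $v'\in V$, and we pass to $(\mathrm P_{v'})$. By (2.2), the value strictly decreases.

The expected number of elements of $V$ better than all the samples is at most

$$\sum_{j=1}^{|V|}(1-j/|V|)^q\le\frac{|V|}{q+1}\le q.$$

By Markov's inequality, $3q$ steps suffice with probability at least $2/3$. □

**Theorem 3.3.** *Let $0<\varepsilon\le1/2$. On $\mathcal F_n(\kappa)$, a deterministic algorithm needs $O(\kappa/\varepsilon)$ calls. If $f$ is also convex, $O(\varepsilon^{-1}\log2\kappa)$ calls suffice. The constants are absolute.*

*Proof.* If $\|\nabla f\|\ge1$ on $B(w,\varrho)$, then $\min_{B(w,\varrho)}f\le f(w)-\varrho$. Indeed, for $0<\lambda<1$, the function $f+\lambda\|\cdot-w\|$ has no minimizer in the interior of this ball. Note also that $f$ is nondecreasing along rays from $0$.

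Given a unit vector $v$, solve $(\mathrm P_v)$. Its solution $x$ satisfies $f(x)\le f(v)$, and it is $\varepsilon$-stationary if $\|x\|\le1+\varepsilon$. Otherwise, let $x'$ minimize $f$ on $B((1+\varepsilon)x/\|x\|,\varepsilon)$, and put $v^+=x'/\|x'\|$. Then $f(v^+)\le f(v)-\varepsilon$. The oscillation of $f$ on the unit sphere is at most $\pi\kappa$, which gives the first bound.

For convex $f$, take $v^+=x/\|x\|$ instead. Then $f(v^+)-f(0)\le(f(v)-f(0))/(1+\varepsilon)$. On the unit sphere, $1/2\le f-f(0)\le\kappa$. This gives the second bound. □

## 4. Objectives that hide a path

Put $d=n-1\ge2$. We call the last coordinate of $\mathbb R^d$ the *height*. Constants in this section are independent of the dimension.

**Definition 4.1.** Let $k\ge1$ and $T\in\mathbb N$. A *$(k,T)$-track* is a map $p:[0,\ell]\to B(0,k)\subset\mathbb R^d$, where $\ell\in\{1,\dots,T\}$, with the following properties. It is affine between consecutive integers, its height is nondecreasing, $p(s)=se_d$ on $[0,1]$, and

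$$\tfrac1{10}\min\{|s-s'|,1\}\le\|p(s)-p(s')\|\le2|s-s'|.\tag{4.1}$$

A *probe* at $a\in\mathbb R^d$ returns $\{(s,p(s))\mid\|p(s)-a\|<1/10\}$. The *end problem* is to find, by probes, a point at distance less than $1/10$ from $p(\ell)$.

We choose a large absolute constant $M$, and then a much larger absolute constant $N$. In the next two lemmas, implied constants depend on neither. Put

$$R=Nk,\qquad Q=3NR,\qquad L=N(R+\ell),\qquad\Lambda=N(R+T).$$

For $(w,z)\in\mathbb R^{d-1}\times\mathbb R$, let

$$\Pi(w,z)=(R+z)\,\frac{(w,R)}{\|(w,R)\|}.$$

On $B(0,2k)$, we have $D\Pi=I+O(1/N)$ and $\|\Pi(w,z)\|=R+z$, and the second and third derivatives of $\Pi$ are $O(1)$. Thus $\Pi$ turns height into distance from the origin.

Extend $p$ affinely at both ends. Let $\tilde p$ be its convolution with a fixed smooth even probability density supported in $[-10^{-3},10^{-3}]$. Define

$$\gamma(s)=N\,\Pi\big(\tilde p(s/N-R)\big),\qquad -N\le s\le L.$$

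**Lemma 4.2.** *The curve $\gamma$ has the following properties:*

(i) *$\gamma(s)=se_d$ for $s\le NR$, and $\|\gamma\|$ is nondecreasing and at most $2NR$ on $[0,L]$,*

(ii) *$1/20\le\|\gamma'\|\le3$ and $\|\gamma''\|+\|\gamma'''\|=O(1/N)$,*

(iii) *$\|\gamma(s)-\gamma(s')\|\ge\frac1{50}\min\{|s-s'|,N\}$.*

*Proof.* By (4.1), every convex combination of two consecutive edge vectors of $p$ has norm between $1/10$ and $2$. The derivative of $\tilde p$ and its difference quotients over intervals of length at most $1/2$ are such combinations. For longer intervals, use (4.1) and $\|\tilde p-p\|\le2\cdot10^{-3}$. Hence $\tilde p$ satisfies (4.1) with $1/25$ in place of $1/10$. Its height is nondecreasing, and its second and third derivatives are bounded.

The claims now follow from the properties of $\Pi$. Pairs in (iii) with $s<N(R-1)$ and $s'\ge NR$ are separated by their norms. □

Consider the tube

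$$\Omega=\{\gamma(s)+\xi\mid -N<s<L,\ \xi\perp\gamma'(s),\ \|\xi\|<4M\}.$$

The representation of $y\in\Omega$ is unique. Indeed, two parameters would differ by $O(M)$ by (iii), and $\|y-\gamma(\cdot)\|^2$ would be strictly convex between them by (ii). Write $s=s(y)$ and $r=\|y-\gamma(s)\|$. Then $s$ and $r^2$ are smooth on $\Omega$, with

$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle y-\gamma(s),\gamma''(s)\rangle},\qquad\nabla r^2=2(y-\gamma(s)).$$

Their Hessians are $O(1)$, and $1/4\le\|\nabla s\|\le40$. Moreover,

$$\langle y,\gamma'(s)\rangle=\langle\gamma(s),\gamma'(s)\rangle\ge0\qquad\text{if } s\ge0.\tag{4.2}$$

Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,-1]$, $\theta'>0$ on $(-1,1)$, and $\theta(a)+\theta(-a)=1$.

The next lemma constructs a growing family of sets $\{\rho(\cdot,t)\ge0\}$. The set appears near $\gamma(L)$ and grows backwards along $\gamma$ to the origin. An expanding ball then absorbs it. The ball advances along the tube like a zipper, so that no saddle is created where the tube runs parallel to its boundary.

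**Lemma 4.3.** *There is a smooth $\rho:\mathbb R^d\times\mathbb R\to[-1/2,3/2]$ with the following properties, where $\nabla$ refers to $y$:*

(i) *$\|\nabla\rho\|+\|\nabla^2\rho\|=O(1)$ and $0\le\partial_t\rho=O(1)$;*

(ii) *$\rho(y,t)=\theta(t/\Lambda-\|y\|)-1/2$ if $\|y\|\ge Q-1$, $\rho=-1/2$ if $t\le-3\Lambda$, and $\rho\ge1/2$ if $t\ge\Lambda(\|y\|+9)$;*

(iii) *if $|\rho(y,t)|\le1/4$ and $\|y-\gamma(L)\|>20M$, then $\|\nabla\rho(y,t)\|\ge c$, for an absolute constant $c>0$;*

(iv) *the restriction of $\rho$ to $B(y_0,1)\times\mathbb R$ is determined by $k$, $T$ and the parametrized pieces of $\gamma$ in $B(y_0,20M)$.*

*Proof.* Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, $\psi(a)=a$ on $[-6,6]$, and $\psi$ constant on $[7,\infty)$. Let $b$ be a smooth radial function with $b(y)=\|y\|$ for $\|y\|\ge1$ and $0\le b\le1$ elsewhere.

The function $\tau(s)=s+\Lambda\|\gamma(s)\|$ satisfies $\tau'\ge1$ on $[0,L]$. Let $q$ be its inverse, extended by $0$ on the left and by $L$ on the right. On $\Omega$, define

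$$\begin{aligned}\beta(y,t)&=\theta(2-r)\,\theta(s+2)\,\theta(s+t+2\Lambda)\,\theta(L-2-s),\\ \chi(y)&=\theta(2-r/M)\,\theta(s/M-2)\,\theta((L-s)/M-2).\end{aligned}$$

Both have compact support in $\Omega$ as functions of $y$, and we extend them by zero. Put

$$u(y,t)=\frac t\Lambda-b(y)+\chi(y)\,\psi(q(t)-s),\qquad\rho=\theta(u)+\beta-\frac12.$$

On the support of $\chi$ we have $M\le s\le L-M$. So $\psi(q(t)-s)$ is locally constant at the corners of $q$, and $\rho$ is smooth. Properties (i) and (ii) follow from the formulas. Note that

$$t\le-\Lambda\quad\Longrightarrow\quad u\le-1.\tag{4.3}$$

For (iv), the value $\psi(q(t)-s)$ depends only on $\tau|_{[s-7,s+7]}$. The last factors of $\beta$ and $\chi$ depend on $L$ only if $L\le s+3M$, and then $\gamma(L)$ lies within $13M$ of $y$.

It remains to prove (iii). Under its hypotheses, $1/4\le\theta(u)+\beta\le3/4$. If $y\in\Omega$, then $L-s>5M$, so the last factors of $\beta$ and $\chi$ equal $1$ near $y$.

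First, suppose that $\beta\ge1/8$. Then the three remaining factors of $\beta$ are at least $1/8$, and one of them is at most $(3/4)^{1/3}$. The derivative of that factor is bounded away from zero. Since $\nabla r\perp\nabla s$ and both factors involving $s$ are nondecreasing, we obtain

$$\beta\ge1/8\quad\Longrightarrow\quad\|\nabla\beta\|\ge c_1\tag{4.4}$$

for an absolute constant $c_1>0$. This proves (iii) when $\theta(u)=0$.

Assume now that $\theta(u)>0$. Then $|u|<1$, and $t>-\Lambda$ by (4.3). Hence $\beta=\theta(2-r)\theta(s+2)$ near $y$. Since $\beta<1$, we have $\|y\|>1$. Therefore

$$-\nabla u=\frac y{\|y\|}+\chi\,\psi'\,\nabla s+O(1/M).\tag{4.5}$$

By (4.2), the first two terms have nonnegative inner product. Thus $1/2\le\|\nabla u\|=O(1)$.

We claim that if $\nabla\beta\ne0$, the angle between $\nabla u$ and $\nabla\beta$ is bounded away from $\pi$. Here $r\le3$. If $s<M$, then $\chi$ vanishes near $y$, the curve is straight, and $\beta$ is nonincreasing along rays from $0$. So $\langle\nabla u,\nabla\beta\rangle\ge0$.

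If $s\ge M$, then $\nabla\beta$ is orthogonal to $e=\gamma'(s)/\|\gamma'(s)\|$. It suffices to show that $\langle-\nabla u,e\rangle\ge1/5$. By (4.2), the first two terms of (4.5) contribute nonnegatively. For $M\le s\le3M$, the first contributes $s/\|y\|\ge1/2$. For $s\ge3M$, we have $\chi=1$, and there are three cases.

- If $q(t)>s+6$, then $t\ge\Lambda\|\gamma(s)\|$, so $u\ge-3+6$.
- If $q(t)<s-6$, then $t\le\Lambda(\|\gamma(s)\|+1)$, so $u\le1+3-6$.
- If $|q(t)-s|\le6$, then $\psi'=1$, and the second term of (4.5) contributes at least $1/4$.

The first two cases contradict $|u|<1$. This proves the claim.

Consequently $\|\nabla\rho\|\ge c_2\max\{\theta'(u)\|\nabla u\|,\|\nabla\beta\|\}$ for an absolute constant $c_2>0$. Either $1/8\le\theta(u)\le3/4$, which bounds $\theta'(u)$ from below, or (4.4) applies. □

From now on, $M$ and $N$ are absorbed into the constants.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Each $(k,T)$-track $p$ in $\mathbb R^{n-1}$ determines a $C^\infty$ objective $f_p$ in the class $\mathcal F_n(k(k+T)/c_0)$ such that:*

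(i) *every call for $f_p$ can be answered with at most one probe of $p$,*

(ii) *for $\varepsilon\le c_0k^{-2}$, every $\varepsilon$-stationary point of $f_p$ yields a solution of the end problem, without further probes.*

*Proof.* Write $x=(x',x_n)\ne0$, and let $\vartheta$ be the angle between $x$ and $-e_n$. The map

$$y(x)=\frac{2Q}{\pi}\,\vartheta\,\frac{x'}{\|x'\|}$$

extends smoothly to $\{\vartheta<\pi\}$ and sends the equator to $\{\|y\|=Q\}$. For $\vartheta\le2\pi/3$ and $1/8\le\|x\|\le5$, its first two derivatives are $O(k)$. Its differential expands vectors orthogonal to $x$ by at least $2Q/(\pi\|x\|)$. Define

$$G(x,t)=\rho(y(x),t+\Lambda Q)\quad(x_n\le0),\qquad G(x,t)=-G(-x,-t)\quad(x_n\ge0).$$

Near the equator, both definitions give $\theta(t/\Lambda+Q-2Q\vartheta/\pi)-1/2$. So $G$ is smooth. It is homogeneous of degree zero in $x$, with $|G|\le2$ and $0\le\partial_tG=O(1)$. Put $t_0=\Lambda(Q+9)$. By Lemma 4.3 (ii), $G\ge1/2$ for $t\ge t_0$ and $G\le-1/2$ for $t\le-t_0$.

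Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $1/2\le\|x\|\le2$ and supported in $1/4<\|x\|<4$. Let $\mu$ be a small absolute multiple of $k^{-2}$, and put

$$H(x,t)=\frac{\|x\|^2-1}2-\mu\Big(\zeta(x)G(x,t)+\frac t{8t_0}\Big).$$

Then $\nabla_x^2H\succeq I/2$, $\|\nabla_xH-x\|\le1/8$, and $\mu/(8t_0)\le-\partial_tH=O(\mu)$.

The equation $H(x,f(x))=0$ therefore defines a smooth function $f$. Its lower level sets $\{H(\cdot,t)\le0\}$ are compact and strictly convex. Since $\nabla f=\nabla_xH/|\partial_tH|$, its only critical point is $0$. On $1/2\le\|x\|\le2$, its gradient norm varies by a factor $O(t_0)=O(k(k+T))$. We take $f_p=4\,c'\mu f$, where $c'\mu$ is the upper bound for $-\partial_tH$. This multiple does not depend on $p$, so we may argue with $f$.

(i) Let $D$ be closed and convex, and let $\bar x$ be its point nearest to $0$. The unique minimizer $x$ of $f$ on $D$ satisfies $f(x)\le f(\bar x)$. The equation $H=0$ at the two points gives

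$$\|x-\bar x\|^2\le\|x\|^2-\|\bar x\|^2\le8\mu.$$

Thus the answer is determined by $f$ on $B(\bar x,3\sqrt\mu)$. If $\zeta$ vanishes on this ball, no probe is needed.

Otherwise, by symmetry, assume that $\bar x_n\le0$. As $\mu$ is small, $y(\cdot)$ maps the ball into $B(y_0,1)$, where $y_0=y(\bar x)$. By Lemma 4.3 (iv), we need only the pieces of $\gamma$ in $B(y_0,20M)$. If $y_0/N\notin\Pi(B(0,2k))$, they do not depend on $p$. If $y_0/N=\Pi(a)$ with $a\in B(0,2k)$, they depend only on the part of $p$ within distance $4\cdot10^{-3}+O(M/N)<1/10$ of $a$. One probe at $a$ reveals this part.

(ii) Let $x$ be $\varepsilon$-stationary and $t=f(x)$. Since $1\le\|x\|\le1+\varepsilon$, for small $c_0$ we have

$$\Big|G(x,t)+\frac t{8t_0}\Big|\le\frac{2\varepsilon}\mu\le\frac18.$$

This forces $|t|\le t_0$, and hence $|G(x,t)|\le1/4$.

The only unit vector in $\partial^{GP}f(x)$ is the normalization $v$ of $\nabla_xH=x-\mu\nabla G$. By (2.1), $\langle v,x\rangle\ge1-\varepsilon$. So the component of $v$ orthogonal to $x$ has length at most $2\sqrt\varepsilon$. Since $\nabla G\perp x$, we get $\mu\|\nabla G\|\le4\sqrt\varepsilon$.

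By symmetry, assume that $x_n\le0$. At $(y(x),t+\Lambda Q)$, we then have $|\rho|\le1/4$ and $\|\nabla\rho\|=O(k\sqrt\varepsilon)$. For small $c_0$, Lemma 4.3 (iii) gives $\|y(x)-\gamma(L)\|\le20M$. Hence $\Pi^{-1}(y(x)/N)$ lies within $O(M/N)<1/10$ of $p(\ell)$. □

*Remark 4.5.* At the price of a much larger $\kappa$, the objective can be made convex by Fenchel's exponential transformation [9]. Differentiating $H(x,f(x))=0$ twice gives

$$|\partial_tH|\,\nabla^2f\succeq\tfrac14I-\big(4\|\nabla_x\partial_tH\|^2+|\partial_t^2H|\big)\nabla f\,\nabla f^{\mathsf T}.$$

The expression in parentheses and $1/|\partial_tH|$ are bounded in terms of $k$ and $T$. So $\exp(\lambda f)$ is convex for some $\lambda=\lambda(k,T)$. This transformation preserves properties (i) and (ii).

## 5. Lower bounds

By Theorem 4.4, it suffices to bound the number of probes in the end problem. Put $\nu=d-1=n-2$.

**Theorem 5.1.** *For fixed $n\ge3$, every deterministic algorithm needs $\Omega(\varepsilon^{-(n-2)/2})$ calls to find an $\varepsilon$-stationary point. This holds even for $A=\{x\mid\|x\|\ge1\}$ and $f\in C^\infty$.*

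*Proof.* Take $k=(c_0/\varepsilon)^{1/2}$, $m=\lfloor k/\sqrt d\rfloor$ and $T=m^d$. Consider self-avoiding lattice paths that begin with $0,e_d$, continue in the grid $\{0,\dots,m-1\}^\nu\times\{1,\dots,m\}$, and never step down. They are $(k,T)$-tracks.

A probe at $a$ can be answered by a *query* at a lattice point nearest to $a$. A query reports whether the point is on the path and, if so, its index, predecessor and successor. We let the algorithm also query its output. It is then enough to answer $m^\nu/(8\nu)$ queries consistently without any of them being the last vertex.

Let $X$ be the set of queried points. Call a horizontal layer *light* if it contains fewer than $m^{\nu-1}/(4\nu)$ points of $X$. Some layer is always light, since $|X|\le m^\nu/(8\nu)$.

After removing $X$, a light layer has a component with more than $\frac34m^\nu$ vertices, which we call its *core*. To see this, join each ordered pair of vertices by changing the coordinates in order. Each vertex lies on at most $\nu m^{\nu+1}$ of these paths, so more than three quarters of the pairs remain connected. As $X$ grows, the core of a layer can only shrink.

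The adversary maintains an initial path $P$, starting with $P=(0,e_d)$. Let $P^\circ$ be $P$ without its last vertex, the *tip*. Let $K$ be the core of the lowest light layer. A *route* is a lattice path in the grid that starts at the tip, never steps down, and avoids $X\cup P^\circ$. We maintain the following conditions:

- no vertex of $P$ lies above the layer of $K$;
- $P^\circ\cap K=\emptyset$;
- some route ends in $K$. In particular, the tip is not in $X$.

Suppose a new point $z$ is queried. Let $K'$ be the core of the lowest light layer for $X\cup\{z\}$. We claim that some route, with respect to $X$, ends in $K'$. If the layer is unchanged, then $K'\subset K$ and we continue inside $K$. Otherwise, counting shows that some vertical column meets both $K$ and $K'$ and misses $X$. We move inside $K$ to that column and climb it.

Take a shortest route to $K'$. If it avoids $z$, keep $P$. If it contains $z$, then $z$ is not its last vertex, because $z\notin K'$. In that case, extend $P$ along the route up to the vertex after $z$. In both cases the three conditions persist, and we answer the query according to $P$.

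All answers are consistent with the final $P$ being the whole track, and its last vertex has not been queried. Thus $\Omega(m^\nu)=\Omega(\varepsilon^{-(n-2)/2})$ calls are necessary. □

For randomized algorithms we use the following form of the relational method [1].

**Lemma 5.2.** *Let $p:[0,T]\to\mathbb R^d$ be a random $(k,T)$-track determined by a finite family $\xi$ of independent variables. For $0\le i<T$, let $p^i$ be obtained by resampling a fixed subfamily, and suppose that $p^i=p$ on $[0,i]$. Assume that, for all $a$ and all values of $\xi$,*

$$\sum_{i=0}^{T-1}\Pr\big(\operatorname{dist}(a,p^i([i,T]))<\tfrac1{10}\ \big|\ \xi\big)\le S.$$

*Then every randomized algorithm for the end problem needs at least $T/(6S)-1$ probes.*

*Proof.* Suppose that $q$ probes suffice, and treat the output as one more probe. Fix the random choices of the algorithm so that it succeeds on $p$ with probability at least $2/3$. Choose $i$ uniformly. Given $i$, the pair $(p,p^i)$ is exchangeable, and both runs succeed with probability at least $1/3$.

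Suppose that neither run probes within distance $1/10$ of the other track's tail over $[i,T]$. By induction, the runs make the same probes and receive the same answers. Their common output is then far from both ends, so they fail. By symmetry and a union bound, $1/3\le2(q+1)S/T$. □

**Theorem 5.3.** *For fixed $n\ge5$, every randomized algorithm needs $\Omega(\varepsilon^{-(n-1)/4})$ calls to find an $\varepsilon$-stationary point. For $n=3,4$ and each $\delta>0$, it needs $\Omega(\varepsilon^{-(n-1)/4+\delta})$ calls. Both bounds hold even for $A=\{x\mid\|x\|\ge1\}$ and $f\in C^\infty$.*

*Proof.* Fix $\alpha\in[3/4,1)$. Constants may depend on $d$ and $\alpha$. For a large integer $m$, we define a horizontal polygon $\Gamma$ starting at $0$, made of segments of length $g$, together with an amplitude $b$.

- If $d\ge4$, put $b=g=\lceil m^{d/(2d-4)}\rceil$. Let $\Gamma$ be a Hamiltonian path of the grid $g\{0,\dots,\lfloor m/g\rfloor\}^\nu$.
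- If $d=2,3$, put $b=m$ and $g=\lceil m^{d/2-1}\rceil$. Let $\Gamma$ be one segment parallel to a coordinate axis.

Let $p_0$ be the unit-speed path that repeats the following $m$ times: step up by one, then traverse $\Gamma$, alternately forwards and backwards. Call its segments and vertical steps *pieces*. In both cases, its length $T$ satisfies

$$T\asymp m^{d/2},\qquad Tg\,b^{-\nu}=O(1).\tag{5.1}$$

Let $l_1$ be the least integer $l\ge0$ with $2^{\alpha l}\ge b$. Let $\xi_{l,j}$ be independent and uniform in the horizontal unit ball. Put $p=p_0+w$, where

$$w(s)=c\sum_{l=0}^{l_1}2^{\alpha l}\sum_{j\ge2}\big(1-|2^{-l}s-j|\big)_+\,\xi_{l,j}.$$

For small $c>0$, the map $w$ is $1/10$-Lipschitz and $\|w\|\le b/10$. It vanishes on $[0,1]$ and is affine between consecutive integers.

We check the lower bound in (4.1). If $s$ and $s'$ belong to equal or consecutive pieces, then $\|p_0(s)-p_0(s')\|\ge|s-s'|/\sqrt2$, which suffices. So does a height difference of at least $1$. In the remaining case, both parameters belong to one copy of $\Gamma$ or its two adjoining vertical steps, and $p_0(s)$ and $p_0(s')$ have horizontal distance at least $g$. For $d\ge4$, we have $\|w(s)-w(s')\|\le g/5$. For $d=2,3$, we have $|s-s'|\le3g$, so $\|w(s)-w(s')\|\le3g/10$. Thus $p$ is a $(k,T)$-track with $k=O(m)$.

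Obtain $p^i$ by resampling all $\xi_{l,j}$ with $(j-1)2^l\ge i$. Consider an integer $s=i+D$ with $D\ge2$. Take the largest $l\le l_1$ with $2^{l+1}\le D$, and an integer $j$ nearest to $2^{-l}s$. Then $\xi_{l,j}$ is resampled, and its coefficient in $w(s)$ is at least $c\,2^{\alpha l-1}$. Hence, for every $a$ and every integer $D\ge0$,

$$\Pr\big(\|p^i(i+D)-a\|\le2\mid\xi\big)=O\big((1+D)^{-\alpha\nu}+b^{-\nu}\big).\tag{5.2}$$

If the tail of $p^i$ comes within $1/10$ of $a$, the event in (5.2) occurs for some $D$. For this event to be possible, $s=i+D$ must belong to one of $O(1)$ pieces determined by $a$. Also $\|p(s)-a\|\le4D+2$, since $p(i)=p^i(i)$. On each piece, $p$ expands distances by at least $9/10$. For fixed $D$ and $\xi$, this leaves $O(\min\{1+D,g\})$ values of $i$.

By (5.1) and (5.2), Lemma 5.2 applies with

$$S=O\Big(1+\sum_{D=1}^{T+1}\min\{D,g\}\,D^{-\alpha\nu}\Big).$$

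If $\nu\ge3$, then $S=O(1)$. If $\nu=2$, or if $\nu=1$ and thus $g=1$, then $S=O(T^{2-2\alpha})$. Now apply Theorem 4.4 with $m\asymp\varepsilon^{-1/2}$. For $\nu\le2$, choose $\alpha$ close to $1$. □

**Theorem 5.4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $n\ge3$, $\kappa\ge1$ and $\varepsilon\le\varepsilon_0$, every randomized algorithm for $\mathcal F_n(\kappa)$ needs at least $c\min\{\kappa,e^{cn}\}-1$ calls.*

*Proof.* Let $T=\lfloor c_1\min\{\kappa,e^{c_1n}\}\rfloor$ for a small absolute constant $c_1$. We may assume that $T\ge2$, since otherwise the bound is trivial for small $c$. Random sign vectors and Hoeffding's inequality give $T^2$ horizontal unit vectors whose pairwise inner products have absolute value at most $1/100$.

Fix one of them as $\xi_1$, and form disjoint sets $V_2,\dots,V_T$ of $T$ others each. Choose $\xi_j\in V_j$ uniformly and independently. Put

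$$p(0)=0,\qquad p(j)=e_d+\xi_j-\xi_1\quad(1\le j\le T),$$

and interpolate affinely. Any four of the vectors have a Gram matrix within $0.03$ of the identity in operator norm. This gives (4.1), so $p$ is a $(2,T)$-track. It also shows that two possible horizontal edges without a common vertex have distance greater than $1/2$.

Obtain $p^i$ by resampling $\xi_j$ for $j>i$, $j\ge2$. Fix $a$. The possible horizontal edges within $1/10$ of $a$ pairwise share a vertex. So there are two vectors such that each of these edges involves one of them.

A given vector of $V_j$ occurs in the tail of $p^i$ with probability $1/T$ for $i<j$, at most $1$ for $i=j$, and $0$ for $i>j$. The vector $\xi_1$ occurs as a vertex only for $i\le1$, and the vertical edge only for $i=0$. Thus Lemma 5.2 applies with $S=6$.

Theorem 4.4 with $k=2$ gives instances in $\mathcal F_n(2(2+T)/c_0)\subset\mathcal F_n(\kappa)$. The result follows with $\varepsilon_0=c_0/4$. □

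*Remark 5.5.* Fix $\varepsilon\le\varepsilon_0$, and let $\kappa$ be large and $n\ge c^{-1}\log\kappa$. By Theorems 3.3 and 5.4, the complexity of $\mathcal F_n(\kappa)$ is $\Theta(\kappa)$, while that of its convex members is $O(\log\kappa)$. If $\kappa$ is unrestricted, the complexity is exponential in $n$. By Remark 4.5, Theorems 5.1 and 5.3 also hold for smooth convex objectives, with no bound on $\kappa$.

We have not determined the exact randomized order for $n=3,4$, or the dependence on $\varepsilon$ in the dimension-free setting.
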